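# How very deep stride-one convolutional networks lose orientation under weight decay at high resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks are thought to generalize by discarding information about their input, which raises the question of what information they must discard. We answer it for plain convolutional networks with stride 1, square filters of fixed size and a global pooling readout. The inputs are grayscale scenes on a blank background, digitized at a growing resolution $\xi$. We *(i)* prove that every such network is close to one with isotropic Gaussian filters. At any depth and width, the error is controlled by a normalized product $\Gamma$ of the weight norms, times the change that a one-pixel shift causes in the input. We *(ii)* prove that a single channel alternating Gaussian pooling with pointwise nonlinearities distinguishes any two non-congruent scenes. We *(iii)* deduce that ReLU networks of sufficient width and of depth at least $C\xi^2$ fit a finite training set with bounded $\Gamma$ if and only if no two congruent scenes have opposite labels. On every such training set, global minimizers of the hinge loss with weight decay become invariant to all rotations and reflections of every scene as $\xi\to\infty$. Neither augmentation nor symmetry of the data is needed. Separating a Lipschitz scene from a rotated copy that is not a translate of it costs $\Gamma$ of order $\xi$, up to a factor $\sqrt{\log\xi}$.

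## 1 Introduction

Learning from few examples in high dimension requires a predictor that ignores most of the ways in which inputs differ. For images, Bruna & Mallat (2013) proposed that small deformations are among the differences to be ignored. Convolutional neural networks (CNNs) do acquire this insensitivity during training (Ruderman et al., 2018), and the best-performing architectures acquire it most strongly (Petrini et al., 2021).

Tomasini et al. (2022) traced this loss of spatial information to two learned operations. *Spatial pooling* averages nearby pixels and removes local position. *Channel pooling* combines filters that are transformed copies of one another, and is the mechanism they put forward for transformations such as rotations. Their theory treats images with two active pixels. It assumes that the trained network acts as a single channel with homogeneous filters, as they observed when training towards the solution of minimal norm.

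This leaves a basic question open. On general images, and with no assumption on the learned filters, which spatial information does a network of small norm lose, and which can it keep?

We show that for very deep stride-one networks at high resolution, the information necessarily lost is exactly the position, orientation and handedness of the scene. The loss of position is built into the architecture. The loss of the other two is not, since the filters are unconstrained and live on a square grid. It is caused by weight decay, and it occurs even if each training scene is shown in a single orientation.

### 1.1 Our contributions

All results concern CNNs with stride 1, fixed filter size, and no skip connections or normalization layers.

- We compare an arbitrary CNN with its *isotropic twin*, in which each filter is replaced by the sum of its entries times a Gaussian (Section 2). The comparison is uniform in depth, width, weights and biases. It implies that rotating a Lipschitz scene changes the globally pooled output by $O(\Gamma\sqrt{\log\xi}/\xi)$.
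- We show that spatial pooling and pointwise nonlinearities on one channel give a complete set of invariants for compactly supported grayscale scenes up to isometry (Section 3).
- We determine the cost $\Gamma$ of fitting a finite training set with sufficiently wide ReLU networks of depth at least $C\xi^2$ (Section 4). It is bounded exactly when the labels are compatible with isometries. In that case all global minimizers of the regularized hinge loss, and all sufficiently near minimizers, are asymptotically invariant to isometries. The order $\xi^2$ of the depth cannot be lowered in this characterization.

### 1.2 Related work

The closest work is Tomasini et al. (2022), who show that a stack of homogeneous filters acts as a diffusion. Gaussian profiles from repeated filtering also appear in Luo et al. (2016) and Shukla & Toews (2026). In these analyses the filters are prescribed or random, whereas ours are arbitrary. Tomasini & Wyart (2024) study learned insensitivity on a hierarchical data model, through experiments and heuristic arguments.

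The bias induced by weight norms in linear CNNs was studied by Gunasekar et al. (2018) and Jagadeesan et al. (2022). For nonlinear networks, Jacot (2023) and Wen & Jacot (2024) split the minimal squared norm into a term proportional to depth and a bounded correction that controls regularity. We use this idea in Section 4.2. In the main setting of Wen & Jacot, the input size is fixed, the filters span the input, and the preference for low frequencies comes from a prescribed pooling filter.

Rotation invariance is usually imposed by design (Cohen & Welling, 2016; Alt et al., 2021; Perzanowski & Lindeberg, 2026). It also follows from augmentation in ensembles (Gerken & Kessel, 2024), or from symmetric weight distributions at large width (Guth et al., 2023). We assume none of these. Yarotsky (2018) proves that CNNs with unrestricted weights approximate all continuous translation-equivariant maps in the continuum limit, and builds a multichannel architecture that is universal for rigid motions. Our results show how a bound on the norm changes the first conclusion.

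Our proofs borrow three classical ideas. Comparing two evolutions at different points is the doubling of variables of Kruzhkov (1970) and Kuznetsov (1976). Generating new operations through Lie brackets comes from control theory, and was applied to networks by, among others, Agrachev & Sarychev (2022). Using differential invariants as coordinates goes back to Cartan; see Calabi et al. (1998) for its use in vision.

## 2 Every network is close to one with isotropic filters

**Setup.** Signals are functions on $\mathbb R^2$, and $|\cdot|$ is the Euclidean norm over channels. A digital image is a signal that is constant on unit pixels. We write $T_hx=x(\cdot-h)$, and $gx=x\circ g^{-1}$ for an isometry $g$ of the plane. Isometries include reflections.

Fix an odd filter size $F\ge3$, and let $J\subset\mathbb Z^2$ be the centered $F\times F$ grid. The representations of a CNN of depth $K$ are $f_0(x)=x$ and

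$$f_k(x)(z)=\phi\Big(b^k+\sum_{j\in J}W^k_j\,f_{k-1}(x)(z-j)\Big),\qquad W^k_j\in\mathbb R^{H_k\times H_{k-1}}. \tag{1}$$

On digital images this is the usual convolutional layer. In this section $\phi$ is any 1-Lipschitz activation.

A *scene* is a measurable, compactly supported function $\rho:\mathbb R^2\to[0,1]$ with $\int\rho>0$. Two scenes are *congruent* if an isometry maps one to the other almost everywhere. At integer resolution $\xi\ge2$, the network receives the digital image $x_\rho$ obtained by averaging $\rho(\cdot/\xi)$ over each pixel. Its output is

$$f(\rho)=b+\frac1{\xi^2}\int a\cdot\big(f_K(x_\rho)-f_K(0)\big)\,dz. \tag{2}$$

Up to a rescaling of $a$ and a change of $b$, this is global average pooling on a blank periodic canvas large enough that the signal never wraps around.

**The cost of a network.** Let $\|W^k\|^2$ be the sum of the squared weights of layer $k$, and set

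$$\Gamma_k=\prod_{l\le k}F\|W^l\|,\qquad \Gamma=|a|\,\Gamma_K .$$

By Cauchy–Schwarz, $\sum_j\|W_j^k\|_{\rm op}\le F\|W^k\|$. Hence $f_k$ is $\Gamma_k$-Lipschitz in $L^1$ and $L^2$, and

$$|f(\rho)-f(\rho')|\le\Gamma\|\rho-\rho'\|_1. \tag{3}$$

A single-channel layer with all weights equal to $F^{-2}$ and no bias contributes a factor 1 to $\Gamma$. We call it a *pooling layer*.

**The isotropic twin.** Let $\mathcal N$ be the centered Gaussian density with covariance $\nu I$, where $\nu=(F^2-1)/12$. This is the covariance of the uniform distribution on $J$. With $S^k=\sum_jW^k_j$, define $\bar f_0(x)=x$ and

$$\bar f_k(x)=\phi\big(b^k+S^k\,\mathcal N*\bar f_{k-1}(x)\big).$$

The twin has no oriented filters, and it commutes with every isometry. We measure the roughness of an input by its response to one-pixel shifts,

$$\operatorname{osc}(x)=\sup_{|h|\le1}\|T_hx-x\|_2 .$$

**Theorem 2.1.** *There is a constant $C$, depending only on $F$, with the following property. For every network (1) there are vectors $m_k\in\mathbb R^2$, depending only on its weights, such that for all $k$ and all $x\in L^2$,*

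$$\|f_k(x)-T_{m_k}\bar f_k(x)\|_2\le C\,\Gamma_k\operatorname{osc}(x).$$

*Consequently, for every isometry $g$,*

$$\|f_k(gx)-T_{m_k}\,g\,T_{-m_k}f_k(x)\|_2\le 2C\,\Gamma_k\operatorname{osc}(x).$$

Thus the failure of equivariance under a rotation by any angle obeys the same bound, up to a constant, as the response to a one-pixel shift.

The proof is in Appendix A. Intuitively, a slowly varying signal receives the full gain $F\|W^k\|$ only from a homogeneous filter of rank one, which is isotropic to second order. Any other filter attenuates the signal, and the attenuation offsets the anisotropy that the filter introduces. As a result the errors do not accumulate with depth.

**Sensitivity of the output.** The integral in (2) runs over a region that grows with depth. Appendix B shows that the bound remains uniform in depth nonetheless.

**Theorem 2.2.** *For each scene $\rho$ there is a function $\varepsilon_\rho(\xi)$, depending only on $\rho$ and $F$ and tending to $0$ as $\xi\to\infty$, such that every network (1)–(2) satisfies*

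$$\sup_{g\text{ isometry}}|f(g\rho)-f(\rho)|\le\Gamma\,\varepsilon_\rho(\xi).$$

*If $\rho$ is Lipschitz, one can take $\varepsilon_\rho(\xi)=C_\rho\sqrt{\log\xi}/\xi$.*

It matters that $\Gamma$ is built from the norms that weight decay penalizes. Consider a ReLU network that copies its input into two channels, shifts one of them by a pixel per layer for $\xi$ layers, and subtracts the two. The product of its operator norms is 2. Yet its output converges to $\int(\rho-T_{(1,0)}\rho)_+$, which is not rotation invariant.

## 3 A single pooled channel distinguishes non-congruent scenes

Networks of bounded cost might lose far more than orientation. Carrying two independent channels through a layer of pooling multiplies $\Gamma$ by $\sqrt2$, and pooling over the whole scene takes of order $\xi^2$ layers. Constructions that compute many features in parallel therefore have unbounded cost. We show that one channel is enough.

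Let $P_t=e^{t\Delta}$ be Gaussian pooling with covariance $2tI$. A *pooling functional* is a map

$$I(\rho)=\int\varphi_n\Big(P_{t_n}\varphi_{n-1}\big(\cdots\varphi_1(P_{t_1}\rho)\cdots\big)\Big)\,dz, \tag{4}$$

where $t_i>0$, and the $\varphi_i$ are real polynomials in one variable with $\varphi_i(0)=0$, applied pointwise.

**Theorem 3.1.** *Two scenes are congruent if and only if all pooling functionals agree on them.*

No genericity or smoothness is assumed. By comparison, the quadratic functionals $\int(P_t\rho)^2$ see only the distribution of pairwise distances, which fails to determine even some finite point configurations (Boutin & Kemper, 2004).

The proof is in Appendix C. Pooling and nonlinearities do not commute, and their commutators give access to all polynomials in $u$ and $|\nabla u|^2$, where $u=P_t\rho$. We use these two quantities as local coordinates and recover the Euclidean metric in them.

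## 4 Theoretical analysis of trained networks

**Setup.** From now on $\phi$ is the ReLU. Fix a finite training set of scenes $\rho_i$ with labels $y_i=\pm1$. Call it *compatible* if no two scenes with opposite labels are congruent. In this section, constants may depend on the training set and on $F$. An architecture is *$C$-large* if $\xi\ge C$, $K\ge C\xi^2$, and every hidden layer has at least $C$ channels.

### 4.1 The cost of a training set

For a given architecture and resolution, let $\Gamma^*$ be the infimum of $\Gamma$ over the networks with $y_if(\rho_i)\ge1$ for all $i$.

**Theorem 4.1.** *There are constants $c,C>0$ such that the following hold.*

*(a) If the training set is compatible, then $\Gamma^*\le C$ for every $C$-large architecture. The fit can be achieved by a network in which all but $C$ layers are pooling layers, and the remaining parameters do not depend on $\xi$ or $K$.*

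*(b) If it is not compatible, then $\Gamma^*\to\infty$ as $\xi\to\infty$, uniformly in depth and width. If moreover the scenes are Lipschitz, then $\Gamma^*\ge c\,\xi/\sqrt{\log\xi}$.*

*(c) If the scenes are Lipschitz and no two with opposite labels are translates, then $\Gamma^*\le C\xi$ for every $C$-large architecture.*

*(d) Suppose that two scenes with opposite labels have the same histogram, meaning that their sets $\{\rho>s\}$ have equal areas for every $s>0$. Then $\Gamma^*\to\infty$ whenever $\xi\to\infty$ with $K=o(\xi^2)$, at any width.*

The proof is in Appendix D. Consider Lipschitz training sets that respect translations. Parts (a)–(c) leave only two possible growth rates for their cost, $O(1)$ and $\xi^{1-o(1)}$. The second occurs exactly when the task requires orientation or handedness, as in telling a 6 from a 9.

Part (d) shows that the order of the depth in (a) is needed. An example is the scale-detection task of Tomasini et al. (2022), with the two active pixels replaced by disjoint discs of fixed radius.

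### 4.2 Weight decay produces invariance

Let $\|\theta\|^2=|a|^2+\sum_k\|W^k\|^2$. The squared biases may also be included, with no change in what follows. Consider the objective

$$\mathcal L(\theta)=\sum_i\max\big(0,1-y_if(\rho_i)\big)+\lambda\|\theta\|^2 .$$

**Theorem 4.2.** *Fix a compatible training set and $M\ge0$. There is a constant $C$, which may depend on $M$, such that the following holds for every $C$-large architecture, every $\lambda>0$, and every $\theta$ with $\mathcal L(\theta)\le\inf\mathcal L+\lambda M$.*

*(a) For every scene $\rho$, whether or not it is in the training set,*

$$\sup_{g\text{ isometry}}|f(g\rho)-f(\rho)|\le C\varepsilon_\rho(\xi).$$

*(b) If $\lambda\le1/(CK)$, then $\operatorname{sign}f(\rho)=y_i$ whenever $\|\rho-g\rho_i\|_1\le1/C$ for some isometry $g$.*

**Proof:** The network of Theorem 4.1(a) has zero hinge loss. Each of its pooling layers has squared norm $F^{-2}$, so its squared norm, biases included, is at most $K/F^2+C_0$. Hence

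$$\mathcal L(\theta)\le\lambda\,(K/F^2+C_0+M). \tag{5}$$

Applying $s\le e^{s-1}$ to each factor of $\Gamma^2$ gives

$$\Gamma^2\le\exp\big(F^2\|\theta\|^2-K\big)\le\exp\big(F^2(C_0+M)\big)=:C_1^2 .$$

Part (a) now follows from Theorem 2.2.

For (b), take $C\ge4C_1$ large enough that the right side of (5) is at most $1/2$, and that $C_1\varepsilon_{\rho_i}(\xi)<1/4$ for all $i$ and all $\xi\ge C$. Then $y_if(\rho_i)\ge1/2$. Theorem 2.2 and (3) give $y_if(\rho)>1/2-1/4-1/4=0$. $\square$

One example of each shape therefore suffices to recognize it in every orientation. Conversely, any two non-congruent scenes with opposite labels form a compatible training set, and by (b) the trained network separates them. In this sense, isometries are the only invariances that weight decay imposes on all compatible tasks.

## 5 Conclusion

In plain stride-one CNNs, weight decay favors layers that pool, and repeated pooling erases the orientation of the pixel grid. At high resolution this makes every network of bounded cost asymptotically invariant to the Euclidean group, with no need to pool rotated filters across channels. Given depth of order $\xi^2$, every other distinction among finitely many scenes remains available at bounded cost.

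These results concern minimizers and near minimizers, and we do not prove that gradient descent finds them. They do not cover strides, skip connections or normalization, and the depths in Section 4 far exceed those used in practice. Theorem 2.1 is also uninformative for inputs dominated by the pixel scale, such as isolated pixels, fine textures or white noise. A theory of channel pooling, which can act on such structure, is a natural next step.

# Appendix

## A The isotropic twin: proofs

**Normalization.** If some $W^k$ vanishes, both networks are constant from that layer on and there is nothing to prove there. So assume that none vanishes. The signals $f_k(0)$ and $\bar f_k(0)$ are the same constant vector. Put $c_k=b^k+S^kf_{k-1}(0)$ and

$$u_k=\frac{f_k(x)-f_k(0)}{\Gamma_k},\qquad \phi_k(y)=\frac{\phi(c_k+\Gamma_ky)-\phi(c_k)}{\Gamma_k}.$$

Then $u_k$ is obtained from $u_{k-1}$ by convolving with $W^k/(F\|W^k\|)$ and applying $\phi_k$. The twin transforms in the same way, with the same $\phi_k$. We may therefore assume that $F\|W^k\|=1$, that there are no biases, and that layer $k$ has a 1-Lipschitz pointwise nonlinearity $\phi_k$ with $\phi_k(0)=0$.

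In this appendix, constants depend only on $F$.

**Lemma A.1.** *There are $\omega_1,\Lambda>0$ with the following property. For every filter $W$ with $F\|W\|=1$ and $S=\sum_jW_j$, there is $\mu\in\mathbb R^2$ such that the matrices*

$$A=\sum_jW_je^{-ij\cdot\omega},\qquad B=S\,e^{-\nu|\omega|^2/2-i\mu\cdot\omega}$$

*satisfy, for all $|\omega|\le\omega_1$ and all complex vectors $\alpha,\beta$,*

$$|A\alpha-B\beta|^2\le|\alpha-\beta|^2+\Lambda|\omega|^2\big(|\alpha|^2-|A\alpha|^2\big).$$

*Moreover, $A$ and $B$ are contractions for every $\omega$.*

**Proof:** The last claim follows from $\sum_j\|W_j\|_{\rm op}\le1$.

Write $W_j=S/F^2+E_j$, so that $\sum_jE_j=0$. In Frobenius norms,

$$1=\|S\|_{\rm Fr}^2+F^2\sum_j\|E_j\|_{\rm Fr}^2 .$$

Let $s$ be the largest singular value of $S$, with real unit singular vectors $p,q$ such that $Sq=sp$. Put $\epsilon=\sqrt{1-s^2}$. Then $\sum_j\|E_j\|_{\rm op}\le\epsilon$, and every other singular value of $S$ is at most $1/\sqrt2$. Define

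$$\mu=\sum_j j\,(p^\top E_jq),\qquad\text{so that }|\mu|\le C\epsilon .$$

Let $|\omega|\le1$. Set $\delta=\epsilon+|\omega|$ and $N(\alpha)=\delta|\alpha|+|\alpha_\perp|$, where $\alpha=\alpha_\parallel+\alpha_\perp$ is the decomposition along $q$ and orthogonally to $q$.

*Attenuation.* We have $|B\alpha|^2\le e^{-\nu|\omega|^2}s^2|\alpha_\parallel|^2+\frac12|\alpha_\perp|^2$ and $1-e^{-\nu|\omega|^2}s^2\ge c\delta^2$. Therefore

$$|B\alpha|^2\le|\alpha|^2-cN(\alpha)^2. \tag{6}$$

*Anisotropy.* By the symmetry of $J$ and the choice of $\nu$,

$$F^{-2}\sum_je^{-ij\cdot\omega}=1-\nu|\omega|^2/2+O(|\omega|^4).$$

Expanding $Z=A-B$ in operator norm gives

$$Z=i\Big[(\mu\cdot\omega)S-\sum_j(j\cdot\omega)E_j\Big]+O\big(\epsilon|\omega|^2+|\omega|^4\big).$$

The bracket has norm at most $C\epsilon|\omega|$. By the choice of $\mu$, its matrix element between $p$ and $q$ equals $(\mu\cdot\omega)(s-1)=O(\epsilon^3|\omega|)$. Hence

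$$\|Z\|_{\rm op}\le C|\omega|\delta,\qquad|p^\top Zq|\le C|\omega|\delta^2 .$$

It follows that $|Z\alpha|\le C|\omega|N(\alpha)$ and $|p^\top Z\alpha|\le C|\omega|\,\delta N(\alpha)$.

For any vector $e$, the vector $Be_\parallel$ is a multiple of $p$ of norm at most $|e|$, and $|Be_\perp|\le|e_\perp|$. Thus

$$|\langle Be,Z\alpha\rangle|\le C|\omega|N(e)N(\alpha).$$

*Combining the two.* Together with (6), these bounds give

$$|Be+Z\alpha|^2\le|e|^2-cN(e)^2+C|\omega|N(e)N(\alpha)+C|\omega|^2N(\alpha)^2. \tag{7}$$

Taking $e=\alpha-\beta$ in (7) and completing the square in $N(e)$ yields

$$|A\alpha-B\beta|^2\le|\alpha-\beta|^2+C'|\omega|^2N(\alpha)^2.$$

Taking $e=\alpha$ yields $|A\alpha|^2\le|\alpha|^2-\frac c2N(\alpha)^2$ for $|\omega|\le\omega_1$, if $\omega_1$ is small enough. The lemma follows with $\Lambda=2C'/c$. $\square$

**Proof of Theorem 2.1:** Choose an even Schwartz probability density $\kappa$ whose characteristic function $\hat\kappa$ takes values in $[0,1]$, is supported in $\{|\omega|\le\omega_1\}$, and satisfies $1-\hat\kappa(\omega)\ge\Lambda|\omega|^2$ on its support.

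To construct it, let $\hat\kappa_1$ be the self-convolution of a smooth, even, nonnegative bump supported in $\{|\omega|\le1/2\}$, normalized by $\hat\kappa_1(0)=1$. This is the characteristic function of a density, so $1-\hat\kappa_1\ge c|\omega|^2$ on the unit disc. Now take $\hat\kappa(\omega)=\hat\kappa_1(r\omega)$ with $r$ large.

Define

$$\mathcal D(u,v)=\int\kappa(h)\,\|T_hu-v\|_2^2\,dh=\int\Big[\hat\kappa\,|\hat u-\hat v|^2+(1-\hat\kappa)\big(|\hat u|^2+|\hat v|^2\big)\Big]d\omega,$$

where $\hat u,\hat v$ are unitary Fourier transforms. This quantity has three properties.

1. By the first expression, it does not increase when the same 1-Lipschitz pointwise map is applied to $u$ and $v$.
2. It does not increase when $(\hat u,\hat v)$ is replaced by $(A\hat u,B\hat v)$. Where $\hat\kappa=0$, this holds because $A$ and $B$ are contractions. Elsewhere, Lemma A.1 bounds the change of the integrand by
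$$\big[\hat\kappa\Lambda|\omega|^2-(1-\hat\kappa)\big]\big(|\hat u|^2-|A\hat u|^2\big)\le0.$$
3. By the second expression, $\mathcal D(u,v)\ge\frac12\|u-v\|_2^2$.

Let $\mu_k$ be the vector given by Lemma A.1 for layer $k$. Define $v_0=x$ and

$$v_k=\phi_k\big(T_{\mu_k}S^k\,\mathcal N*v_{k-1}\big).$$

Since layers commute with translations, $v_k$ is the normalized twin translated by $m_k=\mu_1+\dots+\mu_k$. The three properties give

$$\|u_k-v_k\|_2^2\le2\,\mathcal E(x),\qquad\text{where }\ \mathcal E(x):=\mathcal D(x,x). \tag{8}$$

Finally, $\|T_hx-x\|_2\le(1+|h|)\operatorname{osc}(x)$, so $\mathcal E(x)\le C\operatorname{osc}(x)^2$. This proves the first inequality. The second follows by applying the first to $x$ and to $gx$, using $\bar f_k(gx)=g\bar f_k(x)$ and $\operatorname{osc}(gx)=\operatorname{osc}(x)$. $\square$

## B Sensitivity of the output: proofs

**Proof of Theorem 2.2:** We keep the normalization and notation of Appendix A. First let $\rho$ be Lipschitz, and put $x=\rho(\cdot/\xi)$. Then $x$ is supported in a disc of radius $C\xi$, and

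$$\|x\|_1\le C\xi^2,\qquad\mathcal E(x)\le C\|\nabla\rho\|_2^2\le C,\qquad\|x-x_\rho\|_1\le C\xi. \tag{9}$$

Here and below, constants may depend on $\rho$, but they are the same for all scenes congruent to $\rho$. We claim that for every $K$,

$$\|u_K-v_K\|_1\le C\xi\sqrt{\log\xi}. \tag{10}$$

*Step 1: the twin becomes smooth.* Pointwise, $|v_k|\le T_{m_k}\mathcal N^{*k}*|x|$. Young's inequality gives $\|v_k\|_2^2\le C\|x\|_1^2/k$.

Each twin layer is nonexpansive in $L^2$ and commutes with translations, so $\mathcal E(v_k)$ is nonincreasing in $k$. Also, $\mathcal E(v)=2\int(1-\hat\kappa)|\hat v|^2$ and $1-\hat\kappa\le C(1-e^{-\nu|\omega|^2})$. Hence

$$\|v_{l+1}\|_2^2\le\|\mathcal N*v_l\|_2^2\le\|v_l\|_2^2-c\,\mathcal E(v_l).$$

Summing over $\lceil k/2\rceil\le l<k$ gives

$$\mathcal E(v_k)\le C\|x\|_1^2/k^2\qquad(k\ge2). \tag{11}$$

*Step 2: replacing blocks of layers.* Let $k_{-1}=0$ and $k_n=2^n\xi^2$ for $n\ge0$. Block $n$ consists of the layers $k_{n-1}<k\le\min(k_n,K)$. For a nonempty block, let $U_n$ and $V_n$ be the results of applying its original layers and its shifted twin layers, respectively, to the same input $v_{k_{n-1}}$.

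The original layers are nonexpansive in $L^1$. Replacing the blocks one at a time, starting from the first, therefore gives

$$\|u_K-v_K\|_1\le\sum_n\|U_n-V_n\|_1 .$$

Applying (8) to block $n$ gives $\|U_n-V_n\|_2^2\le2\,\mathcal E(v_{k_{n-1}})$.

*Step 3: from $L^2$ to $L^1$.* An original layer maps a signal $w$ to one bounded pointwise by $\sum_j\|W_j\|_{\rm op}T_j|w|$, and these coefficients sum to at most 1. So each of $|U_n|$ and $|V_n|$ is bounded by the convolution of $|x|$ with the law of a sum of at most $k_n$ independent vectors. Each summand is either supported in $J$, or Gaussian with covariance $\nu I$.

By the sub-Gaussian tail bound, such a sum lies within $C\sqrt{k_n\log k_n}$ of its mean, except with probability $1/k_n$. Since $\xi\le\sqrt{k_n}$, there is a union of two discs, of total area at most $Ck_n\log k_n$, outside which both signals have $L^1$ norm at most $\|x\|_1/k_n$. Cauchy–Schwarz on this union gives

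$$\|U_n-V_n\|_1\le C\sqrt{k_n\log k_n}\;\mathcal E(v_{k_{n-1}})^{1/2}+2\|x\|_1/k_n .$$

For $n=0$, the right side is at most $C\xi\sqrt{\log\xi}$ by (9). For $n\ge1$, by (11) it is at most

$$C\xi^2\sqrt{(\log k_n)/k_n}\le C\xi\,2^{-n/2}\sqrt{n+\log\xi}.$$

Summing over $n$ proves (10).

*Step 4: the output.* Let $\bar f(\rho)$ be the readout (2) with $\bar f_K(x)$ in place of $f_K(x_\rho)$. Translations preserve integrals, so (9) and (10) give

$$|f(\rho)-\bar f(\rho)|\le C\,\Gamma\sqrt{\log\xi}/\xi. \tag{12}$$

Since $\bar f(g\rho)=\bar f(\rho)$, the Lipschitz case follows. For a general scene, (3) allows us to take

$$\varepsilon_\rho(\xi)=\inf_{\rho'}\Big[2\|\rho-\rho'\|_1+C_{\rho'}\sqrt{\log\xi}/\xi\Big],$$

where the infimum runs over Lipschitz scenes. This tends to 0, as one sees by mollifying $\rho$. $\square$

## C Distinguishing non-congruent scenes: proofs

Pooling functionals are invariant under isometries, so only the converse direction of Theorem 3.1 needs proof.

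Formula (4) makes sense on $L^1\cap L^\infty$ and is continuous in $(t_1,\dots,t_n)\in[0,\infty)^n$. Write $u\sim u'$ if all pooling functionals agree on $u$ and $u'$. By continuity they then also agree when some $t_i$ vanish. Hence $\sim$ is preserved by $P_t$, and by pointwise polynomials without constant term.

### C.1 Generating invariants

A *field* $X[u]$ is a polynomial in $u$ and its derivatives, without constant term. A *local functional* is the integral of a field. Let $D_X$ denote differentiation with respect to $u$ in the direction $X[u]$. Then

$$D_XD_Y-D_YD_X=D_{[X,Y]},\qquad[X,Y]=D_XY-D_YX .$$

Let $\mathcal I$ be the vector space of local functionals that agree on any two equivalent Schwartz functions. It contains $\int u$. The fields $X$ with $D_X\mathcal I\subset\mathcal I$ form a Lie algebra $\mathfrak g$. Put $q=|\nabla u|^2$ and $\ell=(u,q)$.

**Lemma C.1.** *For every polynomial $\psi$ on $\mathbb R^2$ with $\psi(0)=0$, we have $\psi(\ell)\in\mathfrak g$ and $\int\psi(\ell)\in\mathcal I$.*

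**Proof:** The maps $u\mapsto P_tu$ and $u\mapsto u+tu^n$ preserve $\sim$. Differentiating at $t=0$ shows that $\Delta u\in\mathfrak g$, and that $u^n\in\mathfrak g$ for $n\ge1$. Direct computation gives

$$[u^2,\Delta u]=2q,\qquad[q,\,u^{n+1}q^m]=-(n+1)\,u^nq^{m+1}\quad(n,m\ge0).$$

In the second identity, the terms containing $\nabla u\cdot\nabla q$ cancel. By induction on $m$, all nonconstant monomials $u^nq^m$ lie in $\mathfrak g$. The last claim follows from $D_X\int u=\int X$. $\square$

Let $Q=D\ell\,(D\ell)^\top$, viewed as the bilinear form $Q(\eta,\eta')=\nabla(\eta\cdot\ell)\cdot\nabla(\eta'\cdot\ell)$. Let $e_1=(1,0)$.

**Lemma C.2.** *Let $\zeta$ be real, smooth and compactly supported in $\{y\in\mathbb R^2:y_1>0\}$. For all $\eta\in\mathbb R^2$ and all integers $n\ge0$, the quantity*

$$\int\zeta(\ell)^2\,Q(e_1,\eta)\,Q(\eta,\eta)^n\,dz$$

*agrees on any two equivalent Schwartz functions.*

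**Proof:** Let $\psi,\chi$ be polynomials vanishing at 0. By Lemma C.1, the functional $\mathcal B=D_{\psi(\ell)}D_{\Delta u}^{\,n}\int\chi(\ell)$ lies in $\mathcal I$. Writing $u_t=P_tu$ and $\ell_t=(u_t,|\nabla u_t|^2)$, we have

$$\mathcal B=\partial_t^n\Big|_{t=0}\int\Big[\partial_1\chi(\ell_t)\,P_t\big(\psi(\ell)\big)+2\,\partial_2\chi(\ell_t)\,\nabla u_t\cdot\nabla P_t\big(\psi(\ell)\big)\Big]dz .$$

After expansion, each term is the integral of a product of three factors: a derivative of $\chi$ at $\ell$, a derivative of $\psi$ at $\ell$, and a monomial in the derivatives of $u$. The monomial can be constant only when $\psi$ is undifferentiated, and in that case $|\psi(\ell)|\le C\|\psi\|_{C^1}|\ell|$.

So for a fixed pair $u\sim u'$, both values of $\mathcal B$ are continuous in $(\psi,\chi)$ for a $C^N$ norm on a square containing the ranges of $\ell$ and $\ell'$. By polynomial approximation and bilinearity, the two values agree for all smooth complex $\psi,\chi$ vanishing at 0.

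Take $\psi(y)=\zeta(y)e^{i\tau\eta\cdot y}$ and $\chi(y)=\zeta(y)e^{-i\tau\eta\cdot y}$. The exponentials cancel, so $\mathcal B$ is a polynomial in $\tau$. A time derivative raises the degree by at most two when it falls on $P_t(\psi(\ell))$, and by at most one otherwise. Hence the only term reaching degree $2n+2$ is

$$2\int\partial_2\chi(\ell)\,\nabla u\cdot\nabla\Delta^n\big(\psi(\ell)\big)\,dz.$$

Its coefficient of $\tau^{2n+2}$ is

$$2(-1)^n\eta_2\int\zeta(\ell)^2\,Q(e_1,\eta)\,Q(\eta,\eta)^n\,dz .$$

This proves the claim for $\eta_2\ne0$, and continuity gives it for all $\eta$. $\square$

### C.2 Recovering the scene

**Proof of Theorem 3.1:** Let $\rho\sim\rho'$, with supports of diameter at most $r$. Fix $t\ge r^2$, and put $u=P_t\rho$ and $u'=P_t\rho'$. These are equivalent, positive, real-analytic Schwartz functions. Since $P_t$ is injective and commutes with isometries, it suffices to show that $u$ and $u'$ are congruent.

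Differentiating the Gaussian integral gives

$$\nabla^2(-\log u)=\frac{I}{2t}-\frac{\Sigma(z)}{4t^2}\succeq\frac I{4t}, \tag{13}$$

where $\Sigma(z)$ is the covariance of a probability measure on the support of $\rho$. So $u$ has exactly one critical point, its maximum. The same holds for $u'$.

*Case 1: $\det D\ell$ and $\det D\ell'$ both vanish identically.* Then $\nabla q=2(\nabla^2u)\nabla u$ is parallel to $\nabla u$. Solutions of $\dot z=\nabla u(z)$ have $\ddot z$ parallel to $\dot z$, so they move along straight lines. All of them converge to the unique critical point. Hence $u$ is radial about that point, and strictly decreasing in the radius. So is $u'$, about its own maximum.

Such a function is determined up to translation by the areas of its superlevel sets. These areas are determined by the image of the finite measure $u\,dz$ under $u$. That measure is compactly supported, and its moments $\int u^n$, $n\ge1$, agree for $u$ and $u'$. Thus $u'$ is a translate of $u$.

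*Case 2: one of the determinants, say $\det D\ell$, does not vanish identically.* The image of $\ell$ then contains an open subset of $\{y_1>0\}$. By Sard's theorem, it contains a point that is a regular value of both $\ell$ and $\ell'$.

Both maps are proper over $\{y_1>0\}$, because $u$ and $u'$ vanish at infinity. So over a small disc $U$ around this point, $\ell$ has finitely many analytic inverse branches $z_\alpha$, at least one, whose images partition $\ell^{-1}(U)$. Likewise $\ell'$ has finitely many branches $z'_\beta$, a priori possibly none.

Write $Q_\alpha=Q\circ z_\alpha$ and $d_\alpha=|\det Dz_\alpha|>0$, and similarly for $u'$. Change variables in Lemma C.2 and let $\zeta$ vary. At every point of $U$, and for all $\eta$ and $n$, we get

$$\sum_\alpha d_\alpha\,Q_\alpha(e_1,\eta)\,Q_\alpha(\eta,\eta)^n=\sum_\beta d'_\beta\,Q'_\beta(e_1,\eta)\,Q'_\beta(\eta,\eta)^n. \tag{14}$$

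All these forms are positive definite. After shrinking $U$, there is a disc $U'$ around $e_1$ such that every $Q_\alpha(e_1,\eta)$ and $Q'_\beta(e_1,\eta)$ is positive on $U\times U'$.

Equation (14) then says that two finitely supported positive measures on $\mathbb R$ have the same moments, so they have the same support. In particular the right side is a nonempty sum, and for a fixed $\alpha$,

$$\prod_\beta\big(Q_\alpha(\eta,\eta)-Q'_\beta(\eta,\eta)\big)=0\quad\text{on }U\times U' .$$

The factors are analytic on a connected set, so one of them vanishes identically. Hence $Q_\alpha=Q'_\beta$ on $U$ for some $\beta$.

Define $g=z'_\beta\circ\ell$ on $z_\alpha(U)$. Then $u'\circ g=u$. Moreover $Dg=(D\ell')^{-1}D\ell$, so

$$Dg\,(Dg)^\top=(D\ell')^{-1}Q_\alpha\,(D\ell')^{-\top}=I .$$

A smooth map with orthogonal derivative on a connected open set is the restriction of an isometry of the plane. By analyticity, $u'\circ g=u$ then holds on all of $\mathbb R^2$. $\square$

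## D The cost of a training set: proofs

We first show that one more pooling stage turns any separating scalar into a classifier.

**Lemma D.1.** *Let $w_i\in L^1\cap L^\infty$ be finitely many functions, with $\int w_i\ne\int w_j$ whenever $y_i\ne y_j$. There are $t>0$, $b\in\mathbb R$ and a polynomial $\varphi$ with $\varphi(0)=0$ such that $y_i\big(b+\int\varphi(P_tw_i)\big)\ge2$ for all $i$.*

**Proof:** Let $M_i=\int w_i$, and choose a polynomial $p$ with $p(M_i)=3y_i$. Put $\varphi_t(s)=s\,p'(4\pi ts)$. Let $G_t=(4\pi t)^{-1}e^{-|z|^2/4t}$ be the kernel of $P_t$. The substitution $s=|z|^2/4t$ gives

$$\int\varphi_t(M_iG_t)\,dz=\int_0^\infty M_ie^{-s}p'(M_ie^{-s})\,ds=p(M_i)-p(0).$$

Both $|P_tw_i|$ and $|M_iG_t|$ are at most $\|w_i\|_1/(4\pi t)$. On this range, the Lipschitz constant of $\varphi_t$ does not depend on $t$. Moreover $\|P_tw_i-M_iG_t\|_1\to0$ as $t\to\infty$. So we may take $b=p(0)$ and $\varphi=\varphi_t$ with $t$ large. $\square$

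**Proof of Theorem 4.1(a):**

*Step 1: one functional for all pairs.* By Theorem 3.1, each pair of scenes with opposite labels is separated by a pooling functional. By continuity we may take all the times rational, hence multiples of a common $t_0$.

Now insert identity nonlinearities and append identity stages, which changes no value. All these functionals then have the same number of stages, each of duration $t_0$, and polynomials of bounded degree. Within this family, each difference $I(\rho_i)-I(\rho_j)$ with $y_i\neq y_j$ is a nonzero polynomial in the coefficients. So some choice of coefficients makes all these differences nonzero.

Appending the stage of Lemma D.1 gives a pooling functional $I$ and a constant $b$ with $y_i(b+I(\rho_i))\ge2$ for all $i$.

*Step 2: piecewise linear nonlinearities.* Pooling does not increase the supremum norm, so each nonlinearity only acts on a fixed bounded interval $[-r,r]$. Replace it by its piecewise linear interpolant on a fine grid containing $0$ and $\pm r$. This does not enlarge the later intervals.

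The error at $s$ is at most $\delta|s|$, where $\delta\to0$ with the mesh. All stages are Lipschitz in $L^1$, so $I(\rho_i)$ changes by $O(\delta)$. Fix a mesh for which all margins remain at least $3/2$.

*Step 3: the network.* Store a signal $w$ with $|w|\le r$ as the nonnegative signal $w+r$. The ReLU acts on it as the identity, and pooling layers preserve the offset $r$.

A piecewise linear map $w+r\mapsto\varphi(w)+r'\ge0$ is computed by two ReLU layers whose filters are supported at the center. The first computes one hinge function per knot, and the second forms their affine combination. These parameters do not depend on $\xi$.

Replace each $P_t$ by $\lfloor2t\xi^2/\nu\rfloor$ pooling layers. The total depth is at most $C\xi^2$. Reach depth $K$ by appending more pooling layers, which do not change the output. Set all unused channels to zero, and use readout weight 1 and bias $b$. The subtraction of $f_K(0)$ in (2) removes the last offset.

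*Step 4: convergence.* Rescale lengths by $1/\xi$. The digitized scene converges to $\rho_i$ in $L^1$. By the central limit theorem, each of the $P_t$-blocks of pooling layers convolves with a probability measure that converges weakly to $G_t$.

For $w\in L^1$, the map $h\mapsto T_hw$ is bounded and continuous with values in $L^1$. Hence these convolutions, which are contractions of $L^1$, converge strongly to $P_t$. The nonlinearities are Lipschitz, so $f(\rho_i)\to b+I(\rho_i)$. All margins therefore exceed 1 for large $\xi$.

Pooling layers contribute a factor 1 to $\Gamma$, so $\Gamma$ does not depend on $\xi$ or $K$. $\square$

**Proof of Theorem 4.1(b):** Suppose that $\rho$ and $g\rho$ have opposite labels. By Theorem 2.2, every network that fits them satisfies $2\le|f(g\rho)-f(\rho)|\le\Gamma\varepsilon_\rho(\xi)$. $\square$

**Proof of Theorem 4.1(c):** Choose $t$ such that (13) holds for all training scenes, and write $u=P_t\rho$ and $Y=(u,\nabla u)$. We claim that the numbers

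$$\int(\alpha\cdot Y-\beta)_+\,dz,\qquad\alpha\in\mathbb R^3,\ \beta>0, \tag{15}$$

determine $\rho$ up to translation.

Integrating (15) against $\beta^{n-2}d\beta$, for $\alpha$ and for $-\alpha$, gives $\int(\alpha\cdot Y)^n$ for all $n\ge2$. This determines all moments of $Y$ of degree at least two. Since $Y$ is bounded, it determines the image of $u^2dz$ under $Y$, and hence its image under $(\nabla V,V)$, where $V=-\log u$.

By (13), $\nabla V$ is a diffeomorphism of the plane. Its inverse is $\nabla V^*$, where $V^*$ is the Legendre transform. The support of the last image measure is therefore the graph of $p\mapsto p\cdot\nabla V^*(p)-V^*(p)$.

If two scenes give the same graph, the difference $E$ of their Legendre transforms is smooth and satisfies $p\cdot\nabla E=E$. So $E$ is positively homogeneous of degree one and differentiable at 0, hence linear. The two functions $V$ are then translates of each other, which proves the claim.

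For each pair with opposite labels, choose a feature (15) that separates it. A generic linear combination $w=\sum_nc_n(\alpha_n\cdot Y-\beta_n)_+$ then satisfies the hypothesis of Lemma D.1. Apply that lemma, and build the network as in part (a), replacing $\nabla u$ by $\xi$ times the differences between adjacent pixels.

These difference quotients commute with digitization and with pooling. Since $\rho$ is Lipschitz, they are uniformly bounded, and after rescaling they converge to $\nabla u$ in $L^1$. So the margins again exceed 1 for large $\xi$. One layer has weights of order $\xi$, and the product of all other factors of $\Gamma$ is constant. $\square$

**Proof of Theorem 4.1(d):** Use the normalization of Appendix A. Let $\rho$ be Lipschitz and $x=\rho(\cdot/\xi)$. Let $v_k$ now denote the unshifted twin. Define a network without pooling by $w_0=x$ and $w_k=\phi_k(S^kw_{k-1})$. Each $w_k$ is a 1-Lipschitz pointwise function of $x$, so $\|\nabla w_k\|_2\le\|\nabla\rho\|_2$.

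With $n=e^{-\nu|\omega|^2/2}$, convexity gives $|n\hat v-\hat w|^2\le n|\hat v-\hat w|^2+(1-n)|\hat w|^2$. Hence

$$\|v_{k+1}-w_{k+1}\|_2^2\le\|\mathcal N*v_k-w_k\|_2^2\le\|v_k-w_k\|_2^2+\tfrac\nu2\|\nabla\rho\|_2^2 ,$$

and so $\|v_K-w_K\|_2\le C\sqrt K$.

At distance more than $\xi$ from the support of $x$, the signal $w_K$ vanishes. There $v_K$ has $L^1$ norm at most $2\nu K\|x\|_1/\xi^2$, by Chebyshev's inequality. The remaining region has area $O(\xi^2)$, so

$$\|v_K-w_K\|_1\le C(\xi\sqrt K+K)=o(\xi^2).$$

Together with (12), this gives, uniformly over networks of depth $K=o(\xi^2)$,

$$f(\rho)=b+\Gamma\int\chi(\rho)\,dz+o(1)\,\Gamma .$$

Here $\chi$ is a 1-Lipschitz function with $\chi(0)=0$ that depends only on the network. By (3) and approximation in $L^1$, the same expansion holds for every scene.

The integral depends only on the histogram of $\rho$. So a network that fits two scenes with equal histograms and opposite labels satisfies $2\le o(1)\,\Gamma$. $\square$
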